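# The Exact Cost of Adaptive Coding on Countable Alphabets: Max-Stable Envelope Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boucheron, Gassiat and Ohannessian showed that one online code comes within a factor $O(\log n)$ of the minimax redundancy of every class of memoryless sources defined by a Fréchet (heavy-tailed), ultimately non-increasing envelope. They asked whether adaptation must cost anything. We remove the monotonicity assumption and determine the cost. Over all Fréchet envelopes with extreme value index $\gamma$, the optimal factor is $e\gamma\ln n$. A single efficient online code achieves it for every $\gamma$, and no code can lower the constant.

More generally, for a long-tailed max-stable envelope distribution with threshold $m_n$, the optimal factor is $1$ if $m_n=O(\ln^2n)$, and $e(1+\gamma)\ln(m_n/\ln^2n)$ if $m_n/\ln^2n\to\infty$. Adaptation therefore stops being free at the tail $\exp(-\sqrt x)$. The code is also optimal envelope by envelope: on almost every local rearrangement of a given Fréchet envelope, it matches any competitor to first order.

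## I. Introduction

A message $X_{1:n}$ is drawn from a stationary memoryless source on the positive integers $\mathbb N_+$ and must be encoded without loss. We identify the source with its marginal $P=(p_j)_{j\ge1}$. Through the Kraft–McMillan inequality and arithmetic coding, we identify a *code* with a sequence $Q=(Q_n)$ of distributions on $\mathbb N_+^n$. The code is *online* if these distributions are the marginals of one process. Its redundancy is the relative entropy $D(P^n,Q_n)$.

Information is measured in nats, and $\ln_+=\max(\ln,0)$. The letter $c$ denotes absolute constants that may change from line to line.

### A. Universal source coding

The maximal redundancy of $Q_n$ over a class $\Lambda$ and the minimax redundancy of the class are
$$R^+(Q_n,\Lambda_n)=\sup_{P\in\Lambda}D(P^n,Q_n),\qquad R^+(\Lambda_n)=\inf_{Q_n}R^+(Q_n,\Lambda_n).$$
If the source is indexed by a random parameter $\theta$, every code has average redundancy at least $I(\theta;X_{1:n})$. The redundancy-capacity theorem [14], [17] states that $R^+(\Lambda_n)$ is the supremum of this mutual information over finitely supported priors on $\Lambda$.

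On an infinite alphabet, the minimax redundancy is finite only if the class is restricted. Boucheron, Garivier and Gassiat [6] proposed the envelope classes
$$\Lambda(f)=\{P:\ p_j\le f(j)\text{ for all }j\}.$$
We write $R_n(f)$, or just $R_n$, for their minimax redundancy.

### B. Adaptive source coding

When $f$ is unknown, the performance of a code is measured by the factor
$$\rho_n(Q,f)=\frac{R^+(Q_n,\Lambda_n(f))}{R_n(f)}.$$
A code is *adaptive* over a collection of envelopes if $\rho_n(Q,f)\to1$ for each of them. It is *near-adaptive* if $\rho_n(Q,f)=O_f(\ln n)$.

The AC-code is adaptive over envelopes with non-decreasing hazard rate [4], [5]. For Fréchet envelopes, Boucheron, Gassiat and Ohannessian [7] bounded the redundancy of their ETAC-code by $(5/2+o(1))m_n\ln n$, where $m_n$ is the threshold defined in (1) below. They also proved that $R_n$ is at least of order $m_n$ when the envelope is ultimately non-increasing. Near-adaptivity over such envelopes is their main theorem.

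Ben-Hamou, Boucheron and Gassiat [3], building on the Poisson sampling method of Acharya et al. [1], reduced the factor to $O_f(\ln\ln n)$ for non-increasing regularly varying envelopes. This is the best published factor for heavy tails that we know of. None of these papers bounds the factor from below. Both the cost of adaptivity and the case of tails intermediate between exponential and polynomial were posed as problems in [7].

### C. Contributions and organization of the paper

Max-stability constrains the tail sums of $f$, whereas monotonicity constrains each symbol. Without monotonicity, $R_n$ can be smaller than $m_n$ by a power of $n$. A redundancy bound of order $m_n\ln n$, or even $m_n$, then gives no near-adaptivity. We treat all max-stable envelopes. For heavy tails, the result is the following.

> **Theorem 1 (Fréchet case).** One online code $Q$ satisfies $\rho_n(Q,f)\le(e\gamma+o(1))\ln n$ for every Fréchet envelope $f$ of every index $\gamma$. No code achieves a smaller constant, even if it is given $n$, $\gamma$ and an asymptotic equivalent of the tail of $f$.

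The full theorem also covers the intermediate tails. A second result shows that the code is optimal around each individual Fréchet envelope. As a by-product, its factor tends to $1$ on ultimately non-increasing max-stable envelopes, so the added generality costs nothing in the setting of [7].

Section II describes the classes, and Section III the code. Section IV states the results. Section V proves the lower bounds, and Section VI analyzes the code. Supporting lemmas are proved in the appendices.

## II. Envelope Classes

### A. Max-stable envelopes

We follow the definitions of [7]. An *envelope* is a map $f:\mathbb N_+\to(0,1]$ with $1<\sum_jf(j)<\infty$. Its tail is $\overline F(x)=\min(1,\sum_{j>x}f(j))$ at integers $x\ge0$. The tail is extended smoothly to $\mathbb R_+$, so as to be strictly decreasing wherever it is below $1$. Let $U(t)=\overline F^{-1}(1/t)$.

**Definition 1 (max-stable envelope).** The envelope is *max-stable with index* $\gamma\ge0$ if $F=1-\overline F$ lies in the maximum domain of attraction of the extreme value distribution with index $\gamma$. It is *Fréchet* if $\gamma>0$ and *Gumbel* if $\gamma=0$.

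The function $U$ is then regularly varying with index $\gamma$; Appendix A lists the consequences we need. The *threshold* $m_n$ is defined by
$$\overline F(m_n)=m_n/n,\qquad\text{that is,}\qquad U(n/m_n)=m_n.\tag{1}$$
It is shown in [7] that $m_n\to\infty$ and $m_n=n^{\gamma/(1+\gamma)+o(1)}$.

### B. Envelopes with a common tail

We call $F$ *long-tailed* if $\overline F(x+1)\sim\overline F(x)$. Fréchet, lognormal and stretched exponential tails have this property.

For a long-tailed max-stable $F$, let $\mathcal E(F)$ be the set of envelopes whose tail is asymptotically equivalent to $\overline F$. Tail equivalence preserves domains of attraction, so these envelopes are max-stable with the same index. By (1) and the monotonicity of tails, their thresholds are equivalent to $m_n$.

We call $O_i=\{2^i,\dots,2^{i+1}-1\}$ the $i$-th *octave*, for $i\ge0$.

**Definition 2 (shuffle).** Let $\nu=(\nu_i)$ be a non-decreasing unbounded sequence of non-negative integers. Cut each $O_i$ into $2^{\min(i,\nu_i)}$ intervals of equal length. A *$\nu$-shuffle* is a permutation $\sigma$ of $\mathbb N_+$ that preserves each interval. A *random* $\nu$-shuffle acts uniformly and independently on the intervals.

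The relative lengths of these intervals tend to zero. Hence, if $f$ is Fréchet, every $f\circ\sigma$ belongs to $\mathcal E(F)$.

## III. The BGT-Code

Under an irregular envelope, most of the redundancy may come from naming the symbols that appear. We therefore estimate the probability of rare symbols separately in different regions of the alphabet. The result is a *blockwise Good–Turing* (BGT) code.

Within a block we use a hybrid of the Good–Turing rule [12] and empirical frequencies, close to that of Orlitsky and Suresh [19]. Blockwise empirical Bayes rules were used for adaptation in Gaussian models by Zhang [20].

### A. Construction

Fix $k\ge0$ and put $T=T_k=2^{2^k-1}$. Let $\mathcal B_k$ be the partition that cuts each $O_i$ into $2^{\min(i,k)}$ intervals of equal length, called *blocks*.

Given the past, let $N_j$ be the count of symbol $j$, and let $\Phi_{B,r}$ be the number of symbols of block $B$ with count $r$. A block is *visited* if one of its symbols has occurred. For $j\in B$, define
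$$W(j)=\begin{cases}N_j&\text{if }N_j\ge T,\\[2pt] (r+1)\dfrac{\Phi_{B,r+1}+1}{\Phi_{B,r}}&\text{if }N_j=r<T\text{ and }B\text{ is visited},\\[8pt] w_0(j):=\dfrac1{j(j+1)}&\text{if }B\text{ is not visited}.\end{cases}$$

The $k$-th coder $Q^{(k)}$ predicts each of the first $T_k$ symbols of the message with $w_0$. It predicts later symbols with $W/\sum_jW(j)$. The BGT-code is the mixture
$$Q=\sum_{k\ge0}2^{-k-1}Q^{(k)}.$$
It is online and has no parameter to tune.

### B. Computational cost

Up to time $n$, all but $O(\ln\ln n)$ coders still use $w_0$, and these can be merged into one. For each other coder, $W$ is constant on each group of symbols that share a visited block and a count. One observation changes the total weight of $O(1)$ groups. Sums of $w_0$ over intervals telescope.

Order the alphabet by decreasing count, breaking ties by value. Balanced search trees with partial sums then give the cumulative probabilities of a coder in $O(\ln n)$ arithmetic operations. Encoding thus takes $O(\ln n\ln\ln n)$ arithmetic operations per symbol, and the decoder recovers each symbol by bisection. Signalling the end of the message costs $O(\ln n)$ nats, which is negligible by (4) below.

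## IV. Main Results

From now on, $Q$ is the BGT-code and $Q'$ is an arbitrary code, not necessarily online.

### A. The cost of adaptivity

**Theorem 1 (exact cost of adaptivity).** *Let $F$ be a long-tailed max-stable envelope distribution with index $\gamma\ge0$ and thresholds $m_n$.*

*(i) If $m_n=O(\ln^2n)$, then $\rho_n(Q,g)\to1$ for every $g\in\mathcal E(F)$. Otherwise, every code $Q'$ has $\limsup_n\rho_n(Q',g)=\infty$ for some $g\in\mathcal E(F)$.*

*(ii) If $m_n/\ln^2n\to\infty$, then*
$$\min_{Q'}\ \sup_{g\in\mathcal E(F)}\ \limsup_{n\to\infty}\frac{\rho_n(Q',g)}{\ln(m_n/\ln^2n)}=e(1+\gamma),$$
*and $Q$ attains the minimum. In particular, for $\gamma>0$ the optimal factor is $e\gamma\ln n$.*

By (1), $m_n=O(\ln^2n)$ holds exactly when $\overline F(x)\le e^{-a\sqrt x}$ for some $a>0$ and all large $x$. The table gives some instances.

| Tail $\overline F(x)$ | Optimal factor |
|---|---|
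| $\exp(-x^\beta)$, $\ 1/2\le\beta<1$ | $1$ |
| $\exp(-x^\beta)$, $\ 0<\beta<1/2$ | $e(1/\beta-2)\ln\ln n$ |
| $\exp(-\ln^2x)$ | $e\sqrt{\ln n}$ |
| $x^{-1/\gamma}L(x)$, $L$ slowly varying | $e\gamma\ln n$ |

Theorem 1 follows from two finer bounds, which express the cost through the ratio $m_n/R_n$. They are proved in Sections VI-B and V-B.

**Theorem 2 (redundancy of the BGT-code).** *For $\gamma\ge0$ and $\eta>0$, there is a constant $c_{\gamma,\eta}$ with the following property. For every max-stable envelope $f$ with index $\gamma$ and all sufficiently large $n$,*
$$R^+(Q_n,\Lambda_n(f))\le(1+\eta)R_n+\big(e(1+\gamma)+\eta\big)R_n\ln_+\frac{m_n}{R_n}+c_{\gamma,\eta}\min(R_n,m_n).$$

**Theorem 3 (lower bound for all codes).** *Let $F$ be as in Theorem 1. Let $r_n>0$ satisfy $r_n/\ln^2n\to\infty$ and $\limsup m_n/r_n=\infty$. For every code $Q'$, there are $g\in\mathcal E(F)$ and an infinite sequence of lengths $n$ along which $m_n/r_n\to\infty$, $R_n(g)\sim r_n$ and*
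$$R^+(Q'_n,\Lambda_n(g))\ge\big(e(1+\gamma)-o(1)\big)\,r_n\ln\frac{m_n}{r_n}.$$

*Proof of Theorem 1.* By Lemma 8 below, $R_n(g)/\ln^2n\to\infty$ for every $g\in\mathcal E(F)$. Both upper bounds then follow from Theorem 2, since $\eta$ is arbitrary.

For the lower bound in (i), apply Theorem 3 with
$$r_n=\ln^2n\cdot\max_{2\le s\le n}(m_s/\ln^2s)^{1/2}.$$
For (ii), take $r_n=\ln^2n\cdot\ln(m_n/\ln^2n)$ for large $n$. Finally, if $\gamma>0$, then $(1+\gamma)\ln(m_n/\ln^2n)\sim\gamma\ln n$. ∎

The constant has a simple explanation. A symbol with small envelope mass $\varepsilon/n$ adds about $\varepsilon/e$ to $R_n$, yet it may appear with probability about $\varepsilon$. So about $eR_n$ such symbols may appear. The tail condition allows them to lie anywhere up to roughly $U(n/R_n)$. Naming each of them then costs about $(1+\gamma)\ln(m_n/R_n)$.

### B. Optimality envelope by envelope

Any one envelope can be served perfectly by a code designed for it. A benchmark attached to a given $f$ must therefore allow some perturbation of $f$, and we use shuffles. Put
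$$\Lambda^\sharp=\bigcup_\sigma\Lambda(f\circ\sigma),\qquad R_n^\sharp=R^+(\Lambda^\sharp_n)\ge R_n,$$
where $\sigma$ ranges over the $\nu$-shuffles. The quantity $R_n^\sharp$ is finite, because $\mathbb E\ln X$ is bounded on $\Lambda^\sharp$.

**Theorem 4 (optimality on almost every shuffle).** *For every Fréchet envelope $f$, there is a non-decreasing unbounded sequence $\nu^*$ such that the following hold for every $\nu\le\nu^*$ as in Definition 2.*

*(i) Uniformly over all $\nu$-shuffles $\sigma$,*
$$R^+(Q_n,\Lambda_n(f\circ\sigma))\le(1+o(1))R_n^\sharp.$$

*(ii) Let $Q'$ be any code, possibly depending on $f$ and $\nu$. For almost every random $\nu$-shuffle $\sigma$,*
$$R^+(Q'_n,\Lambda_n(f\circ\sigma))\ge(1-o(1))R_n^\sharp.$$

**Corollary 5 (monotone envelopes).** *If $f$ is max-stable and ultimately non-increasing, then $\rho_n(Q,f)\to1$.*

These statements are proved in Sections V-C, VI-C and VI-D.

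The sharp constant in Theorem 3 is obtained along a subsequence, as the $\limsup$ in Theorem 1 reflects. Section V-C shows that a loss of order $\ln n$ can also be forced at all large lengths. We do not determine the best constant in that sense, and we do not prove an analogue of Theorem 4 for Gumbel envelopes.

## V. Minimax Redundancy and Lower Bounds

### A. Poisson sampling

Let the symbols arrive at the times of a unit-rate Poisson process. Their counts $N_j(t)$ at time $t$ are independent, with laws $\mathrm{Poi}(tp_j)$. We use the notation
$$\pi_r(x)=\frac{e^{-x}x^r}{r!},\qquad \psi(x,w)=x\ln\frac xw-x+w=D(\mathrm{Poi}(x),\mathrm{Poi}(w)),$$
$$u=n+\lceil n^{2/3}\rceil,\qquad\beta_n=\mathbb P\{\mathrm{Poi}(u)\ge n\}.$$
Chebyshev's inequality gives $\beta_n\to1$.

Let $\mathsf C(A)$ be the capacity of the channel that maps $\lambda\in[0,A]$ to a $\mathrm{Poi}(\lambda)$ variable. The next two lemmas are variants of known facts. Poisson comparisons appear in [1], [3]. The constant $1/e$ comes from the capacity of the continuous-time Poisson channel [9], [16]. The cost of naming a random subset is studied in [10], [11].

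**Lemma 6 (Poisson comparison).** *Let $R^+(\Lambda_1)<\infty$. For every prior on $\Lambda$,*
$$I(\theta;N(n))\le I(\theta;X_{1:n})\le\beta_n^{-1}I(\theta;N(u)).$$
*Moreover, $R^+(\Lambda_n)\le R^+(\Lambda_s)\le(s/n)R^+(\Lambda_n)$ for $s\ge n$.*

**Lemma 7 (Poisson channels).**

*(i) We have $(1-e^{-A})/e\le\mathsf C(A)\le\min\{A/e,\ 3\ln(1+A)\}$.*

*(ii) A uniform input on $[A/2,A]$ conveys at least $\frac12\ln A-3$ nats.*

*(iii) Let $S$ be a uniform $d$-subset of a set of size $b$. Given $S$, let the $N_j$ be independent with laws $\mathrm{Poi}(\varepsilon\mathbf 1\{j\in S\})$. Then $I(S;N)\ge d(1-e^{-\varepsilon})\ln(b/d)$.*

Given $f$, let $j_0$ be any power of two such that
$$\sum_{j<j_0}f(j)\ge1\ge\sum_{j\ge j_0}f(j).$$
Any values $p_j\le f(j)$, $j\ge j_0$, can be completed to a source in $\Lambda(f)$ by spreading the remaining mass over $j<j_0$ in proportion to $f$. Lemma 6 and the redundancy-capacity theorem therefore give
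$$\sum_{j\ge j_0}\mathsf C(nf(j))\le R_n\le\beta_n^{-1}\sum_{j\ge1}\mathsf C(uf(j)).\tag{2}$$

Put $K_n=\sum_j(1-e^{-nf(j)})$ and $L_n=\sum_j\ln_+(nf(j))$. By (2) and Lemma 7,
$$K_n\le eR_n+j_0,\qquad\tfrac12L_n\le R_n+5K_n+j_0\ln n.\tag{3}$$
Each fixed $j\ge j_0$ contributes at least $\frac12\ln n-O(1)$ to the left side of (2). Also, $\sum_j\ln(1+uf(j))\le L_u+2K_u$ and $R_u\sim R_n$. Hence
$$\ln n=o(R_n),\qquad\sum_j\ln(1+uf(j))\le cR_n\quad\text{for large }n.\tag{4}$$

The overhead of working with blocks will be measured by
$$\Omega_n=\sum_{i\ge0}\big[(i+1)\min(1,na_i)+\ln_+(na_i)\big],\qquad a_i=\overline F(2^i-1).$$

**Lemma 8 (growth of the minimax redundancy).** *Let $f$ be max-stable. Then $\Omega_n=O(\ln^2n)$ and $\Omega_n=o(R_n)$. If $F$ is long-tailed, then also $\ln^2n=o(R_n)$.*

### B. Building a hard envelope

We prove Theorem 3. The envelope $g$ has two parts. A sparse skeleton carries the tail and contributes little redundancy. Clouds of rare symbols carry the redundancy and contribute little to the tail.

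**The skeleton.** Define
$$\omega(s)=\max\Big(1,\ \inf_{n\ge2,\ \ln n\ge s}(r_n/\ln^2n)^{1/2}\Big).$$
This function is non-decreasing and tends to infinity. Put $s_0=0$ and $s_{i+1}=s_i+1/\omega(s_i)$, so that $s_i\to\infty$ and $s_{i+1}-s_i\to0$.

For integers $x\ge0$, let $\overline G_0(x)$ be $\overline F(x)$ rounded up to the grid $\{e^{-s_i}\}$. Set $g_0(j)=\overline G_0(j-1)-\overline G_0(j)$. The tail of $g_0$ is $\overline G_0\sim\overline F$.

At most $1+\omega(\ln n)\ln n$ symbols satisfy both $g_0(j)>0$ and $\overline G_0(j-1)\ge1/n$. The other symbols have total mass below $1/n$. Consequently,
$$\sum_j\ln(1+ug_0(j))=o(r_n).\tag{5}$$

**The clouds.** We choose lengths $1=n_0<n_1<\cdots$ inductively. At stage $\ell\ge1$, write $n=n_\ell$, $r=r_n$, $m=m_n$ and $\varepsilon=2^{-\ell}$. Set
$$d_\ell=\lceil er/\varepsilon\rceil,\qquad x_\ell=\lfloor U(\varepsilon n/r)\rfloor.$$
We require $r\ge1$, $m/r\ge\ell+1$, and
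$$\ln\frac{x_\ell-1}{d_\ell}\ge(1+\gamma-\varepsilon)\ln\frac mr,\tag{6}$$
$$\ln(1+u)\sum_{\ell'<\ell}d_{\ell'}\le\varepsilon r,\qquad \frac{d_\ell}{n}\le\frac1{n_{\ell-1}}.\tag{7}$$
These conditions hold far enough along a sequence on which $m_n/r_n\to\infty$. Indeed, (6) follows from (1) and Potter's inequality (15), because $\varepsilon n/r=(n/m)(\varepsilon m/r)$. Condition (7) follows from $\ln n=o(r)$ and $r\le m=o(n)$.

For a $d_\ell$-subset $S$ of $\{2,\dots,x_\ell\}$, let $P_S$ give mass $\varepsilon/n$ to each element of $S$ and the remaining mass to symbol $1$. Average over $S$ and apply Lemmas 6 and 7(iii). This yields a subset $S_\ell$ such that
$$D(P_{S_\ell}^n,Q'_n)\ge d_\ell(1-e^{-\varepsilon})\ln\frac{x_\ell-1}{d_\ell}\ge e\Big(1-\frac\varepsilon2\Big)(1+\gamma-\varepsilon)\,r\ln\frac mr.\tag{8}$$

Put $g_\ell=(\varepsilon/n)\mathbf 1_{S_\ell}$. With $f$ the envelope that defines $F$, set $g(1)=1$ and
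$$g(j)=\max\Big\{2^{-j}f(j),\ \sup_{\ell\ge0}g_\ell(j)\Big\},\qquad j\ge2.$$
This is an envelope, as the next paragraph confirms, and $\Lambda(g)$ contains every $P_{S_\ell}$.

**The tail of $g$.** Cloud $\ell$ has mass $d_\ell\varepsilon/n\le4r/n\le4\cdot2^{-\ell}\,\overline F(x_\ell)$. The total mass of the clouds beyond $x$ is therefore at most
$$4\overline F(x)\sum_{\ell:\,x_\ell>x}2^{-\ell}=o(\overline F(x)).$$
The tail of $2^{-j}f(j)$ is also $o(\overline F)$. Thus $g\in\mathcal E(F)$.

**The minimax redundancy of $g$.** Take $n=n_\ell$, and apply the upper bound in (2) together with Lemma 7(i).

- The skeleton contributes $o(r)$, by (5).
- The terms $2^{-j}f(j)$ contribute $O(\ln^2n)=o(r)$.
- By (7), earlier clouds contribute at most $3\varepsilon r$, and later clouds contribute $O(1)$.
- Cloud $\ell$ contributes at most $d_\ell\varepsilon u/(en)\sim r$.

The lower bound in (2) gives $R_n(g)\ge(d_\ell-j_0)(1-e^{-\varepsilon})/e\sim r$. So $R_n(g)\sim r$ along $(n_\ell)$, and (8) proves Theorem 3. ∎

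### C. Random shuffles

We prove Theorem 4(ii) by adapting the argument of the strong redundancy-capacity theorem of Merhav and Feder [18].

Fix $n$ and a finitely supported prior $w$ on $\Lambda^\sharp$ with mutual information at least $R_n^\sharp-1$. Write its atoms as $P_\theta\circ\sigma_\theta$, with $P_\theta\in\Lambda(f)$. Define
$$M_\sigma=\sum_\theta w_\theta(P_\theta\circ\sigma)^n,\qquad M=\mathbb E_\sigma M_\sigma.$$
The distribution $M$ is invariant under shuffles. Hence, for every $\sigma$,
$$\sum_\theta w_\theta D((P_\theta\circ\sigma)^n,M)=\sum_\theta w_\theta D((P_\theta\circ\sigma_\theta)^n,M)\ge R_n^\sharp-1.$$
These divergences are finite, because a random shuffle fixes $x_1,\dots,x_n$ with probability at least $\prod_s x_s^{-1}$. By Jensen's inequality,
$$R^+(Q'_n,\Lambda_n(f\circ\sigma))\ge R_n^\sharp-1+\mathbb E_{M_\sigma}\ln\frac M{Q'_n}\ge R_n^\sharp-1-\ln Y_n(\sigma),$$
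where $Y_n(\sigma)=\mathbb E_{M_\sigma}[Q'_n/M]$.

We have $\mathbb E_\sigma Y_n\le1$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $Y_n\le n^2$ for all large $n$. Since $\ln n=o(R^\sharp_n)$ by (4), the claim follows. ∎

**Example (a logarithmic loss at all large lengths).** Let $f(1)=1$ and, for $j\ge2$,
$$f(j)=2^{-j}+j^{-1/2-1/\gamma}\,\mathbf 1\{j\text{ is a square}\}.$$
This envelope is Fréchet with index $\gamma$. Put $b_n=n^{\gamma/(\gamma+2)}$. By (2), $R_n(f\circ\sigma)=O(b_n)$ for every shuffle.

Take $\nu_i\le i/4$. The octave that contains $b_n^2$ holds of order $b_n$ squares. On these squares $nf(j)$ is bounded away from zero, and they fill a proportion $O(1/b_n)$ of each shuffled interval. Lemma 7(iii), applied to each interval, shows that $R_n^\sharp$ is at least of order $b_n\ln n$. Therefore every code has $\liminf_n\rho_n(Q',f\circ\sigma)/\ln n>0$ for almost every $\sigma$.

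## VI. Analysis of the BGT-Code

### A. A bound for each source

Fix a source $P$ with $P\{X\ge2^i\}\le a_i$ for all $i$. Every source in $\Lambda(f)$ or $\Lambda^\sharp$ qualifies. Fix $k$, and write $T=T_k$ and $\lambda_j=up_j$.

Let $\mu_j$ be the law of $\min(\mathrm{Poi}(\lambda_j),T)$, and let $h_j=\mu_j(T)$. For a block $B$, put
$$J_B=\sum_{j\in B}D(\mu_j,\mu_B)=\min_\mu\sum_{j\in B}D(\mu_j,\mu),\qquad\mu_B=\frac1{|B|}\sum_{j\in B}\mu_j.$$
The quantity $J_B$ measures the cost of not knowing which symbol of $B$ has which probability.

**Proposition 9 (source-wise bound).** *For all $k\ge0$ and $\eta\in(0,1]$,*
$$\begin{aligned}\beta_nD(P^n,Q_n)\le{}&\sum_{B\in\mathcal B_k}J_B+\frac12\sum_j\ln_+\frac{\lambda_j}T+2\eta\sum_j\ln(1+\lambda_j)\\&+\Big(c+\ln\frac T\eta\Big)\sum_jh_j+c\,2^kT^2\,\Omega_u.\end{aligned}$$

The proof uses three lemmas. In each of them, counts are evaluated at Poisson time $t$. Blocks with $P(B)=0$ are never visited and are excluded from Lemmas 11 and 12.

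**Lemma 10 (frequent symbols).** *For every $j$,*
$$\int_0^u\mathbb E\big[\psi(tp_j,N_j)\mathbf 1\{N_j\ge T\}\big]\frac{dt}t\le\frac12\ln_+\frac{\lambda_j}T+ch_j.$$

**Lemma 11 (Good–Turing error).** *Let $Y_r=\sum_{j\in B}tp_j\mathbf 1\{N_j=r\}$ and $V_r=(r+1)(\Phi_{B,r+1}+1)$. Then*
$$\int_0^u\sum_{r<T}\mathbb E\big[\psi(Y_r,V_r)\mathbf 1\{B\text{ visited}\}\big]\frac{dt}t\le5T^2\big[\min(1,uP(B))+\ln_+(uP(B))\big]+4\sum_{j\in B}h_j.$$

**Lemma 12 (rare symbols).** *Let $v_r(t)=\sum_{j\in B}p_j\pi_r(tp_j)\big/\sum_{j\in B}\pi_r(tp_j)$. Then*
$$\int_0^u\sum_{j\in B}\sum_{r<T}\pi_r(tp_j)\,\psi(p_j,v_r(t))\,dt\le J_B+\sum_{j\in B}\Big[h_j\ln\frac T\eta+2\eta\ln(1+\lambda_j)\Big].$$

*Proof of Proposition 9.* Let $\mathcal R_s$ be the expected divergence from $P$ to the normalized weights $W$ after $s$ symbols. Since $D(P,w_0)\le\mathbb E\ln(X(X+1))\le2\Omega_u$, the chain rule gives
$$D(P^n,Q_n)\le(k+1)\ln2+2T\Omega_u+\sum_{s=1}^{n-1}\mathcal R_s.$$

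For every $t>0$, the inequality $\ln z\le z-1$ gives
$$D\Big(P,\frac W{\sum_jW(j)}\Big)\le\frac1t\sum_j\psi(tp_j,W(j)).$$
Moreover, $\int_0^u\pi_s(t)\,dt=\mathbb P\{\mathrm{Poi}(u)>s\}\ge\beta_n$ for $s<n$. Therefore
$$\beta_n\sum_{s=1}^{n-1}\mathcal R_s\le\int_0^u\mathbb E\Big[\mathbf 1\{\text{some symbol has arrived}\}\sum_j\psi(tp_j,W(j))\Big]\frac{dt}t.\tag{9}$$
We split the sum according to the three cases in the definition of $W$.

*Counts at least $T$.* These terms are covered by Lemma 10.

*Unvisited blocks.* For $j\in B\subset O_i$,
$$\psi(tp_j,w_0(j))\le tp_j\big(tP(B)+2i+2\big)+w_0(j).$$
The block is unvisited with probability $e^{-tP(B)}$. So the first term, summed over $B$, contributes at most $(2i+3)\min(1,uP(B))$ to (9). The terms $w_0(j)$ together contribute at most $\int_0^u\min(1,t)\,dt/t\le\Omega_u$.

*Counts below $T$ in visited blocks.* Let $A=\{j\in B:N_j=r\}$ be non-empty. The decomposition used for natural estimators in [19] takes the form
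$$\sum_{j\in A}\psi\Big(tp_j,\frac{V_r}{|A|}\Big)=\sum_{j\in A}\psi\Big(tp_j,\frac{Y_r}{|A|}\Big)+\psi(Y_r,V_r).$$
The mean $Y_r/|A|$ minimizes $w\mapsto\sum_{j\in A}\psi(tp_j,w)$. We may therefore replace it by $tv_r(t)$ to obtain an upper bound, and then apply Lemmas 11 and 12.

Each octave contains at most $2^k$ blocks. Summing over blocks completes the proof. ∎

### B. Proof of Theorem 2

We may assume $\eta\le1$. Apply Proposition 9 with $k=0$, so that $T=1$ and the blocks are the octaves. Write $m=m_n$, $K=K_u$ and $\kappa_i=\sum_{j\in O_i}h_j$. For $P\in\Lambda(f)$, we have $\sum_i\kappa_i\le K$ and $\kappa_i\le ua_i$.

We also have $K\le\lceil m\rceil+u\overline F(m)$. With (1) and (3), this gives, for large $n$,
$$K\le\min\{(e+\eta)R_n,\ 3m\}.\tag{10}$$

The law $\mu_{O_i}$ is Bernoulli with mean $\kappa_i2^{-i}$. So, for any $b_i>0$,
$$J_{O_i}\le2^iH(\mu_{O_i})\le\kappa_i\ln\frac{e2^i}{\kappa_i}\le\kappa_i\ln\frac{2^i}{b_i}+b_i.$$

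Let $i_0$ be the least $i$ with $ua_i\le K$. It tends to infinity, because $K/u\to0$. By (17), $\kappa_i\le Kq^{i-i_0}$ for $i\ge i_0$, where $q<1$ depends only on $\gamma$. Choosing $b_i=K2^{-|i-i_0|}$ gives
$$\sum_iJ_{O_i}\le K\ln_+\frac{2^{i_0}}K+2\ln2\sum_{i>i_0}(i-i_0)\kappa_i+3K\le K\ln_+\frac{2^{i_0}}K+c_\gamma K.$$

By the minimality of $i_0$, and then by (15) and (1),
$$2^{i_0}\le4U(u/K)\le4U\Big(\frac nm\cdot\frac{3m}K\Big)\le8m\Big(\frac{3m}K\Big)^{\gamma+\eta}.$$

The other terms of Proposition 9 are controlled by (3), (4) and Lemma 8. Uniformly over $P\in\Lambda(f)$, we obtain
$$\beta_nD(P^n,Q_n)\le(1+c\eta+o(1))R_n+K\Big[(1+\gamma+\eta)\ln_+\frac mK+c_{\gamma,\eta}\Big].$$
We may take $c_{\gamma,\eta}\ge2+\gamma$, which makes the last term non-decreasing in $K$. By (10), that term is then at most
$$(e+\eta)(1+\gamma+\eta)R_n\ln_+\frac m{R_n}+4c_{\gamma,\eta}\min(R_n,m).$$
Since $\beta_n\to1$, the theorem follows after rescaling $\eta$. ∎

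### C. Proof of Theorem 4(i)

For each $P\in\Lambda^\sharp$, we construct a prior on $\Lambda^\sharp$ whose mutual information nearly reaches the bound of Proposition 9. All error terms are uniform in $P$.

**Choice of $\nu^*$.** By Lemma 8, there are non-decreasing positive integers $k_n\to\infty$ such that
$$4^{k_n}T_{2k_n}^2\ln^2n=o(R_n).\tag{11}$$
Put $i_n=\lceil(1+\gamma)\log_2n\rceil$ and $\nu_i^*=\min\{k_n:i_n\ge i\}$. If $\nu\le\nu^*$ and $k\ge k_n$, then $\mathcal B_k$ refines the intervals of Definition 2 in every octave $i\le i_n$.

**Choice of $k$.** For $\lambda\ge0$,
$$\sum_{k\ge1}\min(1,\lambda/T_k)\ln T_k\le6\ln(1+\lambda).$$
Indeed, $\ln T_k$ at least doubles at each step, so the terms with $T_k\le\lambda$ sum to at most $2\ln(1+\lambda)$. The first remaining term is at most $\ln(1+\lambda)$ by concavity, and the later ones decrease with ratio at most $3/4$.

Sum this inequality over $\lambda=\lambda_j$ and use (4). Some $k\in(k_n,2k_n]$ then satisfies
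$$\Delta:=\ln T_k\sum_j\min(1,\lambda_j/T_k)\le cR_n/k_n=o(R_n).$$

Apply Proposition 9 with this $k$ and with $\eta=1/T$. Markov's inequality gives $h_j\le\min(1,\lambda_j/T)$. The last three terms of the proposition are therefore $o(R_n)$, by (4), (11) and Lemma 8.

The symbols $j<j_0$ contribute $O(\ln n)$ to the first two terms. In the octaves $i>i_n$, data processing gives
$$J_B\le\sum_{j\in B}\psi\big(\lambda_j,uP(B)/|B|\big)\le uP(B)\ln|B|.$$
Since $a_i=2^{-i/\gamma+o(i)}$, we have $u\sum_{i>i_n}ia_i\to0$, so these octaves contribute $o(1)$. Let $\mathcal B$ be the set of remaining blocks. From now on, sums over $j$ run over their union. We have shown that
$$\beta_nD(P^n,Q_n)\le\sum_{B\in\mathcal B}J_B+\frac12\sum_j\ln_+\frac{\lambda_j}T+o(R_n).\tag{12}$$

**The prior.** Independently for each $j$, let $\xi_j$ be uniform on $[\lambda_j/2,\lambda_j]$ if $\lambda_j\ge4T$, and let $\xi_j=\lambda_j$ otherwise. Let $\tau$ permute each block of $\mathcal B$ uniformly and independently. Given $(\tau,\xi)$, draw independent counts $N_{\tau(j)}\sim\mathrm{Poi}(\xi_j)$.

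These intensities are dominated by $u\,f\circ\sigma$ for some $\nu$-shuffle $\sigma$. By completion below $j_0$ and Lemma 6,
$$I(\tau;N)+I(\xi;N\mid\tau)=I((\tau,\xi);N)\le R_u^\sharp\le(1+o(1))R_n^\sharp.\tag{13}$$

**The information about $\xi$.** Lemma 7(ii) gives
$$I(\xi;N\mid\tau)\ge\sum_{\lambda_j\ge4T}\Big(\frac12\ln\lambda_j-3\Big)\ge\frac12\sum_j\ln_+\frac{\lambda_j}T-c\Delta.$$

**The information about $\tau$.** Let $Z_j=\min(N_j,T)$. Let $\mu'_j$ be the law of $\min(\mathrm{Poi}(\xi_j),T)$, averaged over $\xi_j$. Define $\mu'_B$ and $J'_B$ from these laws as before.

Fix a block of size $b$, and let $\hat\mu$ be the empirical distribution of $Z_B=(Z_j)_{j\in B}$. Given $\hat\mu$, the vector $Z_B$ is uniform on a type class. This class has at least $(b+1)^{-T-1}e^{bH(\hat\mu)}$ elements [8, Theorem 11.1.3].

Furthermore, $\hat\mu$ is the empirical distribution of independent variables with laws $\mu'_j$. Hence
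$$H(\mu'_B)-\mathbb EH(\hat\mu)=\mathbb ED(\hat\mu,\mu'_B)\le\sum_{r:\,\mu'_B(r)>0}\frac{\operatorname{Var}\hat\mu(r)}{\mu'_B(r)}\le\frac{T+1}b.$$
Since $H(Z_B\mid\tau)=\sum_{j\in B}H(\mu'_j)$, it follows that
$$I(\tau;Z_B)\ge J'_B-(T+1)\big(1+\ln(b+1)\big).$$
The blocks are independent, their number is at most $2^k(i_n+1)$, and $\ln(b+1)=O(\ln n)$. By (11),
$$I(\tau;N)\ge\sum_{B\in\mathcal B}J'_B-o(R_n).$$

It remains to compare $J'_B$ with $J_B$. The laws $\mu'_j$ and $\mu_j$ differ only when $\lambda_j\ge4T$, and then $2T\le\xi_j\le\lambda_j$. For $r<T$, the function $\pi_r$ decreases on this range, so $\mu'_j(r)\ge\mu_j(r)$. By (18), $\mu'_j(T)\ge1-\delta$ with $\delta=(2/e)^T$. Thus $\mu'_j\ge(1-\delta)\mu_j$, and
$$(1-\delta)D(\mu_j,\mu'_B)\le\sum_r\mu'_j(r)\ln\frac1{\mu'_B(r)}\le D(\mu'_j,\mu'_B)+\ln(T+1).$$
The variational form of $J_B$ now gives $(1-\delta)\sum_BJ_B\le\sum_BJ'_B+c\Delta$.

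**Conclusion.** Substituting these estimates into (12) yields
$$\beta_nD(P^n,Q_n)\le(1-\delta)^{-1}I((\tau,\xi);N)+o(R_n).\tag{14}$$
Since $k>k_n$, we have $\delta\to0$ uniformly. Inequality (13) completes the proof. ∎

### D. Proof of Corollary 5

Suppose first that $\gamma>0$. The monotone density theorem [15] gives $f(j)\sim\overline F(j)/(\gamma j)$. Fix $\varepsilon>0$. For $j_0$ large enough, $f(\sigma(j))\le(1+\varepsilon)f(j)$ for all $j\ge j_0$ and all $\nu^*$-shuffles $\sigma$.

The intensities of Section VI-C are then dominated by $sf$, with $s=\lceil(1+\varepsilon)u\rceil$. By Lemma 6,
$$I((\tau,\xi);N)\le R_s\le(1+\varepsilon+o(1))R_n.$$
The claim follows from (14).

Suppose now that $\gamma=0$, and write $m=m_n$. For $j\le m/2$ in the range where $f$ is monotone, and for large $n$,
$$nf(j)\ge\frac nm\big(\overline F(m/2)-\overline F(m)\big)=\frac{\overline F(m/2)}{\overline F(m)}-1.$$
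The right side tends to infinity by (16). Thus $m_n=o(R_n)$, by (2) and Lemma 7(ii). Theorem 2 gives the claim. ∎

## Appendix A: Regular Variation

We use two standard consequences of the regular variation of $U$ [15]. The first is Potter's inequality: for $\eta>0$, all large $t$ and all $y\ge1$,
$$\tfrac12y^{\gamma-\eta}\le U(ty)/U(t)\le2y^{\gamma+\eta}.\tag{15}$$
The second is that, for $y>1$,
$$\overline F(yx)/\overline F(x)\to y^{-1/\gamma}\qquad(x\to\infty),\tag{16}$$
where the limit is $0$ if $\gamma=0$. In particular, there is $q\in(0,1)$, depending only on $\gamma$, such that
$$a_{i+1}\le qa_i\quad\text{for all large }i.\tag{17}$$

### Proof of Lemma 8

Let $d$ be the largest $i$ with $na_i\ge1$, and put $\Theta=\sum_{i\le d}\ln(na_i)$. Then $d\to\infty$. By (17), $d=O(\ln n)$, and $\ln(na_i)\ge(d-i)\ln(1/q)$ for all $i\le d$ beyond a fixed index. Hence $d^2=O(\Theta)$.

Again by (17), $\sum_i(i+1)\min(1,na_i)=O(d^2)$. So $\Omega_n=O(\Theta)=O(\ln^2n)$.

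We next show that $\Theta=o(R_n)$. Fix a power of two $M$, and cut each large octave into $M$ equal intervals. By (16), there are $c_M>0$ and $i_M$ such that, for $i\ge i_M$, each interval of $O_i$ has $f$-mass at least $c_Ma_{i+1}$. Each interval therefore contains a symbol with $f(j)\ge c_M2^{-i}a_{i+1}$.

Choose $\vartheta\in(0,1/2)$, independently of $M$, with $4\vartheta\ln2<\ln(1/q)$. Enlarge $i_M$ so that (17) holds beyond it. For large $n$ and $i_M\le i<\vartheta d$,
$$\ln(na_{i+1})\ge(d/2-1)\ln(1/q)\ge2(i\ln2-\ln c_M).$$
Each selected symbol in these octaves thus satisfies $\ln(nf(j))\ge\frac12\ln(na_{i+1})$. The terms of $\Theta$ are non-increasing, so
$$L_n\ge\frac M2\big(\vartheta\Theta-(i_M+1)\ln n\big).$$
By (4), $\limsup\Theta/R_n\le c/(M\vartheta)$. Letting $M\to\infty$ gives $\Theta=o(R_n)$.

Finally, suppose that $F$ is long-tailed, and fix $\delta>0$. Let $y_i$ be the least integer with $\overline F(y_i)\le e^{-\delta i}$. Then $\overline F(y_i)\sim e^{-\delta i}$, and (15) gives $y_i=O(e^{(\gamma+1)\delta i})$. For large $i$, the interval $(y_{i-1},y_i]$ therefore contains a symbol with $f(j)\ge e^{-(\gamma+3)\delta i}$. It follows that
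$$L_n\ge(1-o(1))\frac{\ln^2n}{2(\gamma+3)\delta}.$$
Use (4) and let $\delta\to0$. ∎

## Appendix B: Proofs of Lemmas in the Main Text

We use two facts about Poisson tails. First,
$$\mathbb P\{\mathrm{Poi}(x)\le T\}\le2^T\,\mathbb E\,2^{-\mathrm{Poi}(x)}=2^Te^{-x/2}.\tag{18}$$
Second, an integer $T$ is a median of $\mathrm{Poi}(T)$. Hence $h_j\ge1/2$ whenever $\lambda_j\ge T$.

### Proof of Lemma 6

Put $I_s=I(\theta;X_{1:s})$, so that $I_0=0$. The increment
$$I_{s+1}-I_s=I(\theta;X_{s+1})-I(X_{1:s};X_{s+1})$$
is non-negative, and it is non-increasing in $s$ by exchangeability.

The counts are sufficient, so $I(\theta;N(t))=\mathbb EI_{\mathrm{Poi}(t)}$. Concavity gives $\mathbb EI_{\mathrm{Poi}(n)}\le I_n$, and monotonicity gives $\mathbb EI_{\mathrm{Poi}(u)}\ge\beta_nI_n$. For $s\ge n$, we also have $I_n\le I_s\le(s/n)I_n$. Taking suprema over priors proves the last assertion. ∎

### Proof of Lemma 7

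(i) Send $A$ with probability $1/e$ and $0$ otherwise, and observe whether the output is positive. Put $s=1-e^{-A}$. The divergence between Bernoulli laws with means $x$ and $w$ is at least $\psi(x,w)$. So the information is at least
$$e^{-1}\psi(s,s/e)+(1-e^{-1})\psi(0,s/e)=s/e.$$

In the other direction, convexity gives $\mathsf C(A)\le\max_{0\le\lambda\le A}\psi(\lambda,A/e)=A/e$. This is at most $3\ln(1+A)$ when $A\le1$. For $A\ge1$, the output has mean at most $A$, so its entropy is at most $1+\ln(1+A)\le3\ln(1+A)$.

(ii) The input $\lambda$ has differential entropy $\ln(A/2)$. Since $\mathbb E(\lambda-N)^2\le A$, its conditional differential entropy given the output $N$ is at most $\frac12\ln(2\pi eA)$. The difference is at least $\frac12\ln A-3$.

(iii) Let $S'=\{j:N_j>0\}$. Its size $z$ is independent of $S$ and has mean $d(1-e^{-\varepsilon})$. By symmetry,
$$I(S;N)\ge I(S;S')=\mathbb E\ln\frac{\binom bz}{\binom dz}\ge\mathbb E[z]\,\ln\frac bd.\qquad∎$$

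### Proof of Lemma 10

Change variables to $x=tp_j$, and let $N\sim\mathrm{Poi}(x)$.

If $x\le T\le N$, then $\psi(x,N)\le N-x$. Moreover, $\mathbb E[(N-x)\mathbf 1\{N\ge T\}]=x\pi_{T-1}(x)$. So the range $x\le T$ contributes at most $\int_0^{\lambda_j}\pi_{T-1}(x)\,dx=h_j$.

For $x>T$, use the inequality $y-\ln(1+y)\le y^2/2+|y|^3/(1+y)$, valid for $y>-1$. With $y=(N-x)/x$ and $N\ge1$, it gives
$$\psi(x,N)\le\frac{(N-x)^2}{2x}+\frac{|N-x|^3}{xN}.$$
For $x\ge1$, we have $\mathbb E(N-x)^6\le cx^3$ and
$$\mathbb E\big[N^{-2}\mathbf 1\{N\ge1\}\big]\le\mathbb E\frac6{(N+1)(N+2)}\le\frac6{x^2}.$$
By the Cauchy–Schwarz inequality, $\mathbb E[\psi(x,N)\mathbf 1\{N\ge T\}]\le\frac12+c/\sqrt x$.

This range is non-empty only if $\lambda_j>T$. It then contributes at most $\frac12\ln(\lambda_j/T)+c$, and in that case $h_j\ge1/2$. ∎

### Proof of Lemma 11

Fix $t$ and $r<T$. For $j\in B$, put
$$x_j=tp_j,\qquad b_j=\pi_{r+1}(x_j),\qquad s=\sum_{j\in B}b_j,\qquad s_j=s-b_j.$$
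Since $x_j\pi_r(x_j)=(r+1)b_j$, we have $\mathbb E(V_r-Y_r)=r+1$.

Let $Y^{(j)}$ and $\Phi^{(j)}$ denote $Y_r$ and $\Phi_{B,r+1}$ computed without symbol $j$. By independence,
$$\mathbb E\Big[Y_r\ln\frac{Y_r}{V_r}\Big]=(r+1)\sum_jb_j\,\mathbb E\ln\frac{x_j+Y^{(j)}}{(r+1)(1+\Phi^{(j)})}.$$
Here $\mathbb EY^{(j)}=(r+1)s_j$. Also,
$$\mathbb E\frac1{1+\Phi^{(j)}}=\int_0^1\mathbb Ez^{\Phi^{(j)}}dz\le\int_0^1e^{-s_j(1-z)}dz\le\frac1{\max(1,s_j)}.$$

Apply Jensen's inequality to the numerator and the denominator separately. The expected logarithm is at most
$$\ln\frac{x_j/(r+1)+s_j}{\max(1,s_j)}\le\frac{x_j}{(r+1)\max(1,s_j)}.$$
Because $\max(1,s_j)\ge s/2$, we obtain
$$\mathbb E\psi(Y_r,V_r)\le r+1+\sum_j\frac{b_jx_j}{\max(1,s_j)}\le5T+\sum_{x_j>2T}x_j\pi_{r+1}(x_j).$$

If $tP(B)\le1$, then $Y_r\le1\le V_r$. On the event that $B$ is visited, this gives $\psi(Y_r,V_r)\le V_r\le2T\sum_{j\in B}N_j$. The expectation is then at most $2T\,tP(B)$.

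In both cases, the sum over $r<T$ is at most
$$5T^2\min(1,tP(B))+\sum_{x_j>2T}x_j\,\mathbb P\{\mathrm{Poi}(x_j)\le T\}.$$
Integrate against $dt/t$. The first term gives the first term of the lemma. By (18), each symbol with $\lambda_j>2T$ contributes at most $\int_{2T}^\infty2^Te^{-x/2}dx\le2\le4h_j$ through the second. ∎

### Proof of Lemma 12

We first establish a truncated form of the relation between information and estimation in Poisson channels [2], [13].

Let $y_{jr}(t)=\pi_r(tp_j)$, with $y_{j,-1}=0$. A bar denotes the average over $j\in B$. Put
$$z_{jr}=\ln(y_{jr}/\bar y_r),\qquad\Gamma(t)=\sum_j\sum_{r<T}y_{jr}z_{jr},\qquad\varphi_j=p_jy_{j,T-1}.$$
Terms with a zero coefficient are omitted. We have
$$y'_{jr}=p_j(y_{j,r-1}-y_{jr}),\qquad z_{j,r+1}-z_{jr}=\ln\frac{p_j}{v_r},\qquad z_{jT}=\ln\frac{\varphi_j}{\bar\varphi}.$$
Summation by parts in $r$ gives
$$\Gamma'=\sum_j\sum_{r<T}y'_{jr}z_{jr}=\sum_j\sum_{r<T}p_jy_{jr}\ln\frac{p_j}{v_r}-\sum_j\varphi_j\ln\frac{\varphi_j}{\bar\varphi}.$$
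By the definition of $v_r$, the double sum on the right is the integrand of the lemma. Since $\Gamma(0+)=0$, the integral of the lemma equals
$$\Gamma(u)+\sum_j\int_0^u\varphi_j\ln\frac{\varphi_j}{\bar\varphi}\,dt.$$

Now $\int_0^u\varphi_j=h_j$, and $\Gamma(u)+\sum_jh_j\ln(h_j/\bar h)=J_B$. Let $\chi(t)=\eta t^{\eta-1}u^{-\eta}$, a probability density on $(0,u)$. By Gibbs' inequality, replacing $\bar\varphi$ by $\bar h\chi$ can only increase the last display. It is therefore at most
$$J_B+\sum_j\int_0^u\varphi_j\ln\frac{\varphi_j}{h_j\chi}\,dt.$$

For $t\le u$, we have $h_j\ge y_{jT}(t)=t\varphi_j(t)/T$. So the logarithm is at most $\ln(T/\eta)+\eta\ln(u/t)$. Finally, integration by parts gives
$$\int_0^u\varphi_j\ln\frac ut\,dt=\int_0^{\lambda_j}\mathbb P\{\mathrm{Poi}(x)\ge T\}\frac{dx}x\le\min(1,\lambda_j)+\ln_+\lambda_j\le2\ln(1+\lambda_j).\qquad∎$$
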